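# The Price of Confidence in Query By Committee: Labels, Instances and Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Query By Committee* (QBC) learns a target drawn from a known prior with $\tilde O(d/g)$ labels, provided that the class has VC-dimension $d$ and that a query gains at least $g$ bits in expectation in every version space. To reach error $\epsilon$ with probability $1-\delta$, Fine, Gilad-Bachrach and Shamir corrected its stopping rule. The corrected rule consumes unlabeled instances in proportion to $1/\delta$, whereas a passive learner pays only $\log(1/\delta)$.

We show how far this can be improved. For $g\le 1/8$, small $\epsilon,\delta$ and $d\ge 20\log(1/\epsilon)$, we construct a prior on linear separators in $\mathbb R^d$ and a sample distribution, both non-uniform, with information gain at least $g$. On this problem *every* learner needs either $\Omega(1/\epsilon)$ labels or $\tilde\Omega(d/(g\epsilon\delta^{1-4g}))$ instances. Conversely, on every problem with gain at least $g$, QBC with a shorter stopping rule needs only $\tilde O(d/(g\epsilon\delta^{1-g/3001}))$ instances. The worst-case exponent of $1/\delta$ for label-efficient learning is therefore $1-\Theta(g)$. The upper bound comes from a moment inequality of Gehring type for the error of the posterior. We also determine, up to logarithmic factors, how many labels are needed in two ranges of smaller sample sizes.

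## 1 Introduction

An active learner saves labels by inspecting many instances and asking about few of them. We study how many it must inspect when high confidence is required.

We work in the Bayesian model [HKS94]. A *problem* consists of a sample distribution $\mu$ on a space $\Omega$, a class $C$ of $\pm1$-valued concepts, and a prior $\pi$ from which the target is drawn. The learner knows all three. A *version space* $V$ is a set of positive prior mass that consists of all concepts consistent with some finite labeled sample. We write $\pi_V$ for the prior conditioned on $V$.

Given thresholds $t_0,t_1,\dots$, the QBC algorithm [SOS92] proceeds as follows:

1. Draw an instance $x$ from $\mu$.
2. Draw two independent hypotheses from $\pi_V$, where $V$ is the current version space.
3. **If** they disagree on $x$, **then** ask for its label and update $V$.
4. **If** $k$ labels have been requested so far and none of the last $t_k$ instances was queried, **then** output a fresh hypothesis from $\pi_V$. **Else** go to step 1.

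**Definition 1 (after [FSST97]).** *Let $P_V(x)=\Pr_{c\sim\pi_V}[c(x)=1]$, and let $q_V(x)=2P_V(x)(1-P_V(x))$ be the probability that QBC queries $x$. With $\mathcal H$ the binary entropy, put*
$$Q(V)=\int q_V\,d\mu,\qquad G(V)=\int q_V\,\mathcal H(P_V)\,d\mu .$$
*For $0<g\le1$, a problem has* gain at least $g$ *if $G(V)\ge g\,Q(V)$ for every version space $V$.*

The basic guarantee is due to Freund et al. We state it in the form adopted by Fine, Gilad-Bachrach and Shamir [FGS].

**Theorem 1 ([FSST97, FGS]).** *Suppose a problem has VC-dimension $d$ and gain at least $g$. With suitable thresholds, and with probability at least $1-\delta$, QBC uses $(d/g\epsilon\delta)^{O(1)}$ instances and $O\big(\frac dg\log\frac d{g\epsilon\delta}\big)$ labels, and its output has error at most $\epsilon$.*

The thresholds in [FSST97] are logarithmic in $1/\delta$, and they control the error averaged over the final version space. To control the error itself, [FGS, footnote 2] replace them by
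$$t_k=\frac{2\pi^2(k+1)^2}{3\epsilon\delta}\ln\frac{2\pi^2(k+1)^2}{3\delta}.$$
(In this formula alone, $\pi=3.14\ldots$) This leads to $\tilde O(d^3/(g^3\epsilon\delta))$ instances, and both of their random walk implementations inherit a polynomial dependence on $1/\delta$. One can instead run [FSST97] with accuracy $\epsilon\delta$ and apply Markov's inequality. That gives $\tilde O(d/(g\epsilon\delta))$ instances, the best earlier bound known to us. We ask whether a better analysis, or a better algorithm, can remove the factor $1/\delta$.

### 1.1 Summary of Results

Our main result is that almost all of this factor is necessary, for every algorithm. Let $g\le1/8$, $\epsilon\le1/64$, $\delta\le1/10$ and $d\ge20\log(1/\epsilon)$. Section 2 constructs a problem of linear separators in $\mathbb R^d$ with gain at least $g$. Any learner for it that asks for at most $1/(64\epsilon)$ labels must draw
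$$\Omega\left(\frac{d}{g\,\epsilon\,\delta^{1-4g}\log(1/\delta)}\right)$$
instances (Theorem 3). This holds even if the learner stores the sample and queries it in any order.

For example, fix $g\le 1/8$ and take $\delta=\epsilon$ and $d=\lceil20\log(1/\epsilon)\rceil$. QBC learns this problem with polylogarithmically many labels, and a passive learner needs $\tilde O(1/\epsilon)$ instances. Yet every learner with $o(1/\epsilon)$ labels needs $\Omega(\epsilon^{-2+4g})$ instances.

The dependence of the exponent on $g$ cannot be removed. Section 3 shows that gain at least $g$ forces the error to have a controlled moment of order $1+g/3000$. As a consequence, QBC with shorter thresholds needs only $\tilde O(d/(g\epsilon\delta^{1-g/3001}))$ instances (Theorem 4). The two bounds agree up to logarithmic factors and the constant that multiplies $g$ in the exponent.

Section 5 treats smaller samples, under slightly stronger conditions on $\epsilon$ and $d$. As the sample grows, the worst-case number of labels takes three successive values, up to logarithmic factors: $d/\epsilon$, then $d/g+1/\epsilon$, then $d/g$. For problems with an exact transitive symmetry, the polynomial dependence on $1/\delta$ disappears. In particular, our lower bound does not apply to linear separators when both distributions are uniform.

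### 1.2 Mathematical Notation

We write $\log$ for the binary logarithm and $\operatorname{dist}(c,h)=\mu\{x:c(x)\ne h(x)\}$. The map $(c,x)\mapsto c(x)$ is assumed measurable, and $d\ge1$ throughout. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log(d/g\epsilon\delta)$.

An *$(m,k)$-learner* draws $m$ independent instances from $\mu$, adaptively asks for at most $k$ of their labels, and outputs a function $h$, not necessarily in $C$. It *succeeds* if $\Pr[\operatorname{dist}(c,h)>\epsilon]\le\delta$. The probability is over the target, the sample and the learner's coins. Running time is not restricted.

### 1.3 Preliminary Observations

We use the standard bounds
$$4p(1-p)\le\mathcal H(p)\le2\sqrt{p(1-p)}.\tag{1}$$
A learner's actions depend on the target only through the labels it receives. Given its whole history, the target therefore has law $\pi_V$, where $V$ is the current version space.

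A *filter* is a rule that inspects independent instances from $\mu$ one at a time and decides whether to query each. The next lemma is the information bound underlying [HKS94, FSST97].

**Lemma 1.** *Let $C$ have VC-dimension at most $d$. Run a filter on $m$ instances, starting from a version space $V_0$ with $c\sim\pi_{V_0}$, and let $V_t$ be the version space after $t$ instances. Then*
$$\sum_{t=1}^m\mathbb E\big[\mathbf 1\{x_t\text{ is queried}\}\,\mathcal H(P_{V_{t-1}}(x_t))\big]\le d\log(m+1).$$
*If the gain is at least $g$ and the filter is steps 1–3 of QBC, then the expected number of queries is*
$$\sum_{t<m}\mathbb E\,Q(V_t)\le J(m):=\frac dg\log(m+1).\tag{2}$$

*Proof.* The $t$-th term equals $\mathbb E\log(\pi(V_{t-1})/\pi(V_t))$, so the sum equals $\mathbb E\log(\pi(V_0)/\pi(V_m))$. The set $V_m$ contains every concept of $V_0$ that agrees with $c$ on all $m$ instances. Hence the sum is at most the entropy of the full label vector given the instances. By Sauer's lemma this vector takes at most $(m+1)^d$ values. For QBC, the $t$-th term is $\mathbb E\,G(V_{t-1})\ge g\,\mathbb E\,Q(V_{t-1})$. □

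### 1.4 Earlier Results about Unlabeled Instances

Dasgupta [Das04] showed that points in convex position can force $\Omega(1/\epsilon)$ labels. In [Das05] he showed that rare informative instances create a trade-off between labels and instances, governed by the splitting index. We use both ideas. Averaged versions of that index appear in [TD17, TTT22], the latter with a lower bound at constant confidence.

For halfspaces, Diakonikolas, Kane and Ma [DKM24] prove a trade-off under the Gaussian distribution. Sharma [Sha26] shows that any sample size fixed in advance is defeated by some smooth positive density.

These lower bounds do not assume an information gain, and they do not exhibit a polynomial cost of confidence. Under Definition 1 the informative instances cannot be arbitrarily rare, since Theorem 1 applies. Our task is to make them as rare as the definition allows in all version spaces at once.

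## 2 A Hard Problem of Linear Separators

The problem has $N$ *chains* of instances and a *key*. The target is positive on an initial segment of one chain. This segment is usually very light, but with probability of order $\delta$ it weighs more than $\epsilon$. The key encodes which chain is used. Its instances are rare, and a small fraction of them reveals nothing about the chain.

The encoding is secret sharing by a random linear code, a known technique (see [CCG+07]). The following lemma is proved in App. A.

**Lemma 2.** *Let $\ell\ge60$, $1\le b\le\ell/20$ and $\kappa=\lfloor\ell/4\rfloor$. For $y\in\mathbb F_2^\kappa$, let $\phi(y)$ be its first $b$ coordinates. There is a matrix $A\in\mathbb F_2^{\ell\times\kappa}$ such that:*

1. *if $y\ne y'$, then $Ay$ and $Ay'$ differ in at least $\ell/5$ coordinates;*
2. *if $y$ is uniform and $S$ is a set of at most $\ell/50$ coordinates, then $\phi(y)$ is independent of $(Ay)_S$.*

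### 2.1 The Construction

Assume
$$g\le\tfrac18,\qquad\epsilon\le\tfrac1{64},\qquad\delta\le\tfrac1{10},\qquad d\ge20\log\tfrac1\epsilon.\tag{3}$$
Let $N=2^b$ satisfy $\frac1{32\epsilon}<N\le\frac1{16\epsilon}$, so that $N\ge4$. Let $L\ge1$ be the largest integer with $2^{-L-2}>\delta$. Put
$$\ell=d-3,\qquad\beta=2^{1-4g},\qquad w=2\epsilon\beta^{-L},\qquad\omega=30\,gwL/\ell .$$
Lemma 2 applies to $\ell$ and $b$. We identify the values of $\phi$ with $\{1,\dots,N\}$.

**Instances.** There are three kinds:

- key instances $u_1,\dots,u_\ell$, each of mass $\omega$;
- chain instances $x_{i,j}$ for $1\le i\le N$ and $1\le j\le L$, where $x_{i,j}$ has mass $w\beta^j$;
- one instance $x_0$, which carries the remaining mass.

Since $\beta\ge\sqrt2$, the chains weigh at most $2\epsilon N/(1-1/\beta)<0.43$ in total. The key weighs $60g\epsilon L\beta^{-L}<0.13$, because $L2^{-L/2}\le1.1$. So $\mu$ is well defined.

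**Concepts.** The concepts $c_{y,s}$ are indexed by $y\in\mathbb F_2^\kappa$ and $s\in\{0,\dots,L\}$. The concept $c_{y,s}$ is:

- positive on $u_t$ exactly when $(Ay)_t=1$;
- positive on $x_{i,j}$ exactly when $i=\phi(y)$ and $j\le s$;
- negative on $x_0$.

**Prior.** The vector $y$ is uniform. The level $s$ is independent of $y$, with $\Pr[s\ge j]=2^{-j}$ for $0\le j\le L$.

**Realization by linear separators.** Let $v_1,\dots,v_N$ be equally spaced unit vectors in $\mathbb R^2$, and choose numbers
$$1>\tau_0>\rho_1>\tau_1>\dots>\rho_L>\tau_L>\cos(2\pi/N)\ge0,$$
where $2\pi/N$ is the angle between consecutive vectors. In $\mathbb R^\ell\times\mathbb R^2\times\mathbb R=\mathbb R^d$, set
$$u_t=(e_t,0,0),\qquad x_{i,j}=(0,\rho_jv_i,1),\qquad x_0=(0,0,1).$$
Give $c_{y,s}$ the normal vector $(z,v_{\phi(y)},-\tau_s)$, where $z_t=1$ if $(Ay)_t=1$ and $z_t=-1$ otherwise. Its inner product with $x_{i,j}$ is $\rho_j\langle v_i,v_{\phi(y)}\rangle-\tau_s$. This is positive exactly when $i=\phi(y)$ and $j\le s$. The signs on $u_t$ and $x_0$ are also as required. In particular, the VC-dimension is at most $d$.

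### 2.2 The Information Gain

**Lemma 3.** *The problem of section 2.1 has gain at least $g$.*

*Proof.* Fix a version space $V$ and a labeled sample that defines it. Split $Q=Q_{\rm key}+Q_{\rm ch}$ and $G=G_{\rm key}+G_{\rm ch}$ into the contributions of the key and the chains. The labeled key instances confine $y$ to an affine subspace $Y$. On any affine subspace, each bit of $Ay$ is either constant or equal to $1$ on exactly half of the points.

*Case 1: some chain instance is labeled positive, or $|Y|=1$.* Then $\phi(y)$ has a single value $i$ on $V$. The condition $\phi(y)=i$ is affine, and labels on other chains impose no further condition. Hence $V$ is the product of an affine subspace of $y$'s and an interval $[s_1,s_2]$ of levels. Every undetermined key instance has probability $1/2$ of being positive, so $G_{\rm key}=Q_{\rm key}$.

If $s_1=s_2$, then $Q_{\rm ch}=0$ and we are done. Otherwise the undetermined chain instances are $x_{i,s_1+j}$ for $1\le j\le s_2-s_1$. They are positive with probabilities
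$$p_j=\frac{2^{-j}-\sigma}{1-\sigma},$$
where $\sigma=0$ if $s_2=L$, and $\sigma=2^{-(s_2-s_1+1)}\le1/4$ if $s_2<L$. Thus $p_1\in[1/3,1/2]$ and $p_j\le2^{1-j}p_1$. Since $1-\beta/2=1-2^{-4g}\ge2g$,
$$Q_{\rm ch}\le\sum_j2p_j\,w\beta^{s_1+j}\le\frac{2p_1w\beta^{s_1+1}}{1-\beta/2}\le\frac{p_1w\beta^{s_1+1}}g .$$
By (1), $(1-p)\mathcal H(p)\ge4p(1-p)^2\ge1/2$ on $[1/3,1/2]$. The term $j=1$ alone therefore gives $G_{\rm ch}\ge p_1w\beta^{s_1+1}\ge g\,Q_{\rm ch}$.

*Case 2: no chain instance is labeled positive, and $|Y|\ge2$.* For each $y\in Y$, the chain labels only impose an upper bound on $s$, and they allow $s=0$. The allowed levels thus have prior probability between $1/2$ and $1$. So the posterior weights of any two points of $Y$ differ by a factor of at most $2$.

Every non-constant key bit therefore has posterior probability in $[1/3,2/3]$. Its query probability is at least $4/9$, and its entropy is at least $8/9$. By Lemma 2 there are at least $\ell/5$ such bits. Hence
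$$Q_{\rm key}\ge\tfrac4{45}\ell\omega=\tfrac83\,gwL,\qquad G_{\rm key}\ge\tfrac89\,Q_{\rm key}.$$
An upper bound on $s$ can only reduce its tail, so $\Pr_V[s\ge j]\le2^{-j}$. This gives $Q_{\rm ch}\le2\sum_{j=1}^Lw\beta^j2^{-j}\le2wL$. Finally,
$$G-gQ\ge\big(\tfrac89-\tfrac18\big)Q_{\rm key}-g\,Q_{\rm ch}\ge\tfrac34\cdot\tfrac83\,gwL-2gwL=0 .\qquad\square$$

## 3 A Bound on the Moments of the Error

In section 2 the mass of a chain instance grows by $2^{1-4g}$ at each level, while the probability of reaching it halves. Markov's inequality alone would permit growth by a factor of $2$. We now show that the information gain forbids tails that heavy, in every problem of finite VC-dimension.

The statement and its stopping argument are modeled on Gehring's lemma [Geh73] and its martingale versions (see [Kaz94]). A label can change the posterior abruptly, so we choose the revealed labels in a way that bounds the jumps.

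**Theorem 2.** *Suppose a problem has finite VC-dimension and gain at least $g$, and let $a=g/3000$. For every version space $V$ and every measurable $h:\Omega\to\{\pm1\}$,*
$$\mathbb E_{c\sim\pi_V}\operatorname{dist}(c,h)^{1+a}\le8\,\big(\mathbb E_{c\sim\pi_V}\operatorname{dist}(c,h)\big)^{1+a}.$$

For a pair $(V,h)$ write
$$D=\operatorname{dist}(c,h),\qquad f(x)=\Pr_{c\sim\pi_V}[c(x)\ne h(x)],\qquad M=\mathbb E\,D=\int f\,d\mu .$$
We first show that a definite share of $M$ comes from instances at which $f$ is not too small.

**Lemma 4.** *If the gain is at least $g$ and $M>0$, there is an integer $j\ge1$ such that*
$$\int_{\{f>2^{-j}\}}f\,d\mu\ge\frac{gj}{35}\,M .$$

*Proof.* At each point, $f$ equals $P_V$ or $1-P_V$. Definition 1 and (1) give
$$gM=g\int f(1-f)\,d\mu+g\int f^2d\mu\le\int f(1-f)\mathcal H(f)\,d\mu+\int f^2d\mu\le3\int f^{3/2}d\mu .$$
Split the last integral over the sets $\{2^{-j}<f\le2^{1-j}\}$. If the claim failed for every $j$, we would obtain
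$$gM\le\frac{3gM}{35}\sum_{j\ge1}j\,2^{(1-j)/2}=\frac{3gM}{35(1-2^{-1/2})^2}<gM .\qquad\square$$

*Proof of Theorem 2.* The case $M=0$ is trivial. Fix $T\ge1$ and let $\psi(z)=\min(\max(z,1),T)^a$ for $z\ge0$. This function is nondecreasing. It satisfies $\psi(z)\le1+z$, and $\psi(\lambda z)\le\lambda^a\psi(z)$ for $\lambda\ge1$. Define
$$S=\sup_{(V,h):\,M>0}\frac{\mathbb E[D\,\psi(D/M)]}M\le T^a .$$
It suffices to prove $S\le8$, since we may then let $T\to\infty$. Suppose that $S>8$.

Fix a pair $(V,h)$ with $M>0$. Take $j$ from Lemma 4 and put
$$B=\{f>2^{-j}\},\qquad\eta=gj/35,\qquad\Lambda=2^{j+2}.$$

*A filter with bounded jumps.* Draw $c\sim\pi_V$ and start from $V_0=V$. Let $f_t$ and $M_t$ be the quantities $f$ and $M$ for the pair $(V_t,h)$, and let
$$W_t=\{x:1/\Lambda\le f_t(x)\le3/4\}.$$
The filter queries instance number $t+1$ exactly when it lies in $W_t$ and $M_t\le\Lambda M$.

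We have $\mathbb Ef_t(x)=f(x)$ and $\mathbb EM_t=M$. Both answers to any query have probability at least $1/\Lambda$, so a query multiplies $M_t$ by at most $\Lambda$. Together with Markov's inequality, this gives
$$M_t\le\Lambda^2M\ \text{ always},\qquad\Pr[M_t>\Lambda M]\le1/\Lambda.\tag{4}$$
Every query has entropy at least $\mathcal H(1/\Lambda)$. If $d$ bounds the VC-dimension, Lemma 1 gives
$$\mathcal H(1/\Lambda)\sum_{t<m}\mathbb E\big[\mu(W_t)\mathbf 1\{M_t\le\Lambda M\}\big]\le d\log(m+1)$$
for every $m$. The right side is $o(m)$, so we can fix a deterministic time $t$ with
$$\mathbb E\big[\mu(W_t)\mathbf 1\{M_t\le\Lambda M\}\big]\le\eta M/4.\tag{5}$$

*Part of the error becomes visible.* Let $O=\{x:f_t(x)>3/4\}$ and $U=\mu(O)$. For each $x$,
$$f(x)=\mathbb Ef_t(x)\le\Pr[x\in O]+\Pr[x\in W_t,\ M_t\le\Lambda M]+\Pr[M_t>\Lambda M]+\frac1\Lambda .$$
By (4), the last two terms add up to at most $2/\Lambda$. This is at most $f(x)/2$ when $x\in B$. Integrating over $B$, and using Lemma 4 and (5), we get
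$$\mathbb E\,U\ge\eta M/4.\tag{6}$$

*Correcting the hypothesis.* Let $h'$ be $h$ with its labels reversed on $O$. Let $D'$ and $M'$ be the quantities $D$ and $M$ for the pair $(V_t,h')$. Then
$$D\le U+D',\qquad0\le M'=M_t-\int_O(2f_t-1)\,d\mu\le M_t-U/2.\tag{7}$$
In particular, $U+M'\le2M_t\le2\Lambda^2M$.

Put $Z=D'/M'$. If $M'=0$, then $D'=0$ almost surely and we put $Z=0$. Then $D/M\le2\Lambda^2\max(Z,1)$, and hence
$$D\,\psi(D/M)\le(2\Lambda^2)^a\,(U+D')\,\psi(Z).$$
Condition on the history up to time $t$. The mean of $\psi(Z)$ is at most $2$. By the definition of $S$, the mean of $D'\psi(Z)$ is at most $SM'$. Using (7), then $S/2-2\ge S/4$ and (6), we obtain
$$\mathbb E[D\,\psi(D/M)]\le(2\Lambda^2)^a\Big(SM-\big(\tfrac S2-2\big)\mathbb E\,U\Big)\le(2\Lambda^2)^a\Big(1-\frac\eta{16}\Big)SM .$$
Since $2\Lambda^2=2^{2j+5}\le e^{5j}$, the factor in front of $SM$ is at most
$$\exp\Big(\frac{gj}{600}-\frac{gj}{560}\Big)\le e^{-g/8400}.$$
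This bound does not depend on $(V,h)$. Taking the supremum yields $S\le e^{-g/8400}S$, which is impossible for $8<S<\infty$. □

The order of $a$ is optimal. In the problem of section 2, let $V$ fix $y$ and leave $s$ free, and let $h=c_{y,0}$. Then $M\le w/(2g)$, while $\mathbb ED^{1+a}\ge2^{-L}(w\beta^L)^{1+a}$. For $g\le1/8$ and $a>8g$ we have $\beta^{1+a}>2$. The ratio $\mathbb ED^{1+a}/M^{1+a}$ is then unbounded as $L\to\infty$.

## 4 Deriving the Main Bounds

We begin with the lower bound.

**Theorem 3.** *Let $0<g\le1/8$, $0<\epsilon\le1/64$, $0<\delta\le1/10$ and $d\ge20\log(1/\epsilon)$. There is a problem of homogeneous linear separators in $\mathbb R^d$, with finitely supported $\mu$ and $\pi$ and gain at least $g$, on which every successful $(m,k)$-learner satisfies*
$$k>\frac1{64\epsilon}\qquad\text{or}\qquad m>10^{-5}\,\frac d{g\,\epsilon\,\delta^{1-4g}\log(1/\delta)} .$$

*Proof.* Take the problem of section 2.1, whose gain is at least $g$ by Lemma 3. We have $2^L\ge1/(8\delta)$, $L\le\log(1/\delta)$ and $\ell\ge d/2$. Therefore
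$$\frac1{100\,\omega}=\frac{\ell\beta^L}{6000\,g\epsilon L}\ge10^{-5}\frac d{g\epsilon\delta^{1-4g}\log(1/\delta)} .$$
It suffices to show that no learner with $m\le1/(100\omega)$ and $k\le1/(64\epsilon)$ succeeds. Note that then $k\le N/2-1$.

Let $S$ be the set of indices of the key instances that occur in the sample. Then $\mathbb E|S|\le m\ell\omega\le\ell/100$, so $|S|\le\ell/50$ with probability at least $1/2$. Fix such a sample, the learner's coins and the bits $(Ay)_S$. By Lemma 2, the index $\phi(y)$ is still uniform. The level $s$ is independent of it and keeps its prior law.

Consider the run in which key queries are answered according to $(Ay)_S$ and all other queries are answered negatively. This is the actual run when $s=0$. It touches at most $k$ chains and outputs some function $h_0$. Whenever $\phi(y)$ is not one of the touched chains, the actual run is this same run, whatever the value of $s$.

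Now suppose $s=L$. Each instance $x_{i,L}$ has mass $2\epsilon$, so a hypothesis with error at most $\epsilon$ must label all $N$ of them correctly. The fixed function $h_0$ does so for at most one value of $\phi(y)$. Hence
$$\Pr[\operatorname{dist}(c,h)>\epsilon]\ge\frac12\cdot2^{-L}\cdot\frac{N-k-1}N\ge2^{-L-2}>\delta .\qquad\square$$

QBC itself comes close to this bound once its thresholds are shortened.

**Theorem 4.** *Suppose a problem has VC-dimension at most $d$ and gain at least $g$, and let $\epsilon,\delta\in(0,1/2]$. Put*
$$a=\frac g{3000},\qquad\rho=\frac\epsilon2\Big(\frac\delta{32}\Big)^{1/(1+a)},\qquad t_k=\Big\lceil\frac1\rho\ln\frac{4(k+1)(k+2)}\delta\Big\rceil .$$
*With probability at least $1-\delta$, QBC with these thresholds*

- *uses $\tilde O\big(d/(g\,\epsilon\,\delta^{1-g/3001})\big)$ instances,*
- *uses $\tilde O(d/g)$ labels,*
- *outputs a hypothesis with error at most $\epsilon$.*

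*Proof.* We bound the probabilities of three bad events.

First, QBC may stop in a version space with $Q(V)>\rho$. This has probability at most $\sum_{k\ge0}(1-\rho)^{t_k}\le\delta/4$.

Second, it may stop with $Q(V)\le\rho$ and still have error above $\epsilon$. Let $h_V$ be the majority vote of $\pi_V$. Its expected error is $\int\min(P_V,1-P_V)\,d\mu\le Q(V)\le\rho$. Theorem 2 and Markov's inequality give
$$\Pr_{c\sim\pi_V}[\operatorname{dist}(c,h_V)>\epsilon/2]\le8(2\rho/\epsilon)^{1+a}=\delta/4 .$$
The target and the output both have law $\pi_V$. By the triangle inequality, the second event has probability at most $\delta/2$.

Third, it may run for too long. Let steps 1–3 run on $m$ instances without stopping. After any history, the expected number of remaining queries is at most $J(m)$, by (2). The conditional probability of $\lceil2J(m)\rceil$ further queries is thus at most $1/2$. With probability at least $1-\delta/4$, the total is therefore less than
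$$k^*=\lceil2J(m)\rceil\,\lceil\log(4/\delta)\rceil .$$
In that case the unqueried instances form at most $k^*$ blocks of consecutive instances. If $m\ge k^*(t_{k^*}+1)$, one block has length at least $t_{k^*}$, and so QBC has stopped. Since $k^*$ depends only logarithmically on $m$, this condition holds for some $m=\tilde O(d/(g\rho))$. For this $m$ we have $k^*=\tilde O(d/g)$. Finally, $1/(1+a)\le1-g/3001$. □

## 5 Amplifying Confidence under the Bayes Assumption

Confidence is usually amplified by repeating a learner, and then either testing the outputs [HKLW91] or taking a vote among them. In the Bayesian model all repetitions face the same target, so they may all fail together. We examine what remains of the two methods.

Testing still works if each repetition starts from all the labels seen so far. Its cost is $\tilde O(1/\epsilon)$ labels, which matches Theorem 3.

**Lemma 5.** *Let $\epsilon,\delta\in(0,1/2]$. Every problem with VC-dimension at most $d$ and gain at least $g$ has a successful $(m,k)$-learner with $m=\tilde O(d/(g\epsilon))$ and $k=\tilde O(d/g+1/\epsilon)$.*

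*Proof.* Choose $m_1=\tilde O(d/(g\epsilon))$ with $J(m_1)/m_1\le\epsilon/16$. Put $R=\lceil4\ln(2/\delta)\rceil$ and $m_2=\lceil(8/\epsilon)\ln(2R/\delta)\rceil$. Perform the following round at most $R$ times, keeping the version space between rounds:

1. Run steps 1–3 of QBC on $m_1$ instances. Abandon the round if this requires more than $4J(m_1)$ labels.
2. Draw $h$ from the current posterior.
3. Query $m_2$ fresh instances and update the version space. **If** $h$ errs on at most a fraction $\epsilon/2$ of them, **then** output $h$ and stop.

If no round produces an output, return an arbitrary hypothesis.

Condition on the history before a round, and first ignore the cap in step 1. Since $p(1-p)$ is concave, $Q(V_t)$ is a supermartingale. By (2),
$$\mathbb E\operatorname{dist}(c,h)=\mathbb E\,Q(V_{m_1})\le J(m_1)/m_1\le\epsilon/16 .$$
So $h$ has error above $\epsilon/4$ with probability at most $1/4$. The cap is exceeded with probability at most $1/4$. By Markov's inequality, a hypothesis with error at most $\epsilon/4$ passes step 3 with probability at least $1/2$.

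Each round therefore produces an output with conditional probability at least $1/4$. The probability that none does is at most $(3/4)^R\le\delta/2$. By Chernoff's bound, a hypothesis with error above $\epsilon$ passes step 3 with probability at most $e^{-\epsilon m_2/8}\le\delta/(2R)$. A union bound over the rounds finishes the proof. □

Let $K(m)$ be the least $k$ such that every problem with VC-dimension at most $d$ and gain at least $g$ has a successful $(m,k)$-learner.

**Theorem 5.** *Let $g\le1/8$, $\epsilon\le g/64$, $\delta\le1/10$ and $d\ge40\log(1/\epsilon)$. Let $\lambda=\log^{C_0}(d/g\epsilon\delta)$, for a suitable absolute constant $C_0$. In each of the following ranges, $K(m)$ is within a factor $\lambda$ of the stated value. The lower bounds are attained by linear separators in $\mathbb R^d$.*

| Number of instances | Number of labels |
|---|---|
| $\lambda\,\dfrac d\epsilon\le m\le\dfrac1\lambda\,\dfrac d{g\epsilon}$ | $\dfrac d\epsilon$ |
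| $\lambda\,\dfrac d{g\epsilon}\le m\le\dfrac1\lambda\,\dfrac d{g\epsilon\delta^{1-4g}}$ | $\dfrac dg+\dfrac1\epsilon$ |
| $m\ge\lambda\,\dfrac d{g\epsilon\delta^{1-g/3001}}$ | $\dfrac dg$ |

*Proof.* The three upper bounds come from passive learning [BEHW89], Lemma 5 and Theorem 4, respectively. In the last case we halt QBC if it exceeds its budget.

Lemma 7 in App. B gives $K(m)=\Omega(d/g)$ for every $m$. This is the third lower bound, and together with Theorem 3 it gives the second. The first is Lemma 8 in App. B. □

Voting works when all targets are equally hard. The symmetry argument of [FGS, section 5] provides this, and so it also removes the polynomial cost of confidence.

**Corollary 1.** *Under the assumptions of Theorem 4, suppose that a group of $\mu$-preserving transformations of $\Omega$ acts transitively on $C$ and preserves $\pi$. Then there is a successful $(m,k)$-learner with $m=\tilde O(d/(g\epsilon))$ and $k=\tilde O(d/g)$.*

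*Proof.* Run QBC as in Theorem 4 with parameters $\epsilon/3$ and $1/4$, and halt it at its budget. This algorithm commutes with the group action. Its failure probability is therefore the same for all targets, and hence at most $1/4$ for each of them.

Run $\lceil8\ln(1/\delta)\rceil$ independent copies. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs have error at most $\epsilon/3$. Return an output that lies within $2\epsilon/3$ of more than half of the outputs, which can be checked because $\mu$ is known. On the above event such an output exists, and it lies within $2\epsilon/3$ of an output with error at most $\epsilon/3$. □

## 6 Conclusions and Further Research

The factor $1/\delta$ introduced in [FGS] reflects a property of the learning problem. Given only the VC-dimension and a gain $g\le 1/8$, it can be reduced to $\delta^{-(1-\Theta(g))}$. Under conditions (3), no algorithm improves on this for all problems without asking for $\Omega(1/\epsilon)$ labels.

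Two questions remain. The first is the exact exponent, which we have placed between $1-4g$ and $1-g/3001$ without trying to optimize either constant. The second concerns the uniform prior on linear separators, for which random walks make QBC efficient. We do not know whether some sample distribution with constant gain forces a polynomial dependence on $1/\delta$ under that prior.

## A Lemma for the Key

*Proof of Lemma 2.* Choose $A$ uniformly at random. For $\alpha\le1/2$, at most $2^{\mathcal H(\alpha)\ell}$ vectors in $\mathbb F_2^\ell$ have weight at most $\alpha\ell$. Note that $\mathcal H(1/5)<0.722$ and $\mathcal H(1/50)<0.142$.

For $y\ne0$, the vector $Ay$ is uniform. Property 1 therefore fails with probability at most $2^{\kappa-0.278\ell}\le2^{-0.028\ell}$.

For $v\ne0$, the row vector $v^\top A$ is uniform. It is supported on the first $b$ coordinates with probability $2^{b-\kappa}$. The probability that this happens for some nonzero $v$ of weight at most $\ell/50$ is at most $2^{0.142\ell+b-\kappa}\le2^{1-0.058\ell}$.

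For $\ell\ge60$ the two bounds sum to less than $1$, so some $A$ avoids both events. For this $A$ and any $S$ with $|S|\le\ell/50$, the rows indexed by $S$ together with the first $b$ unit vectors are linearly independent. Hence the pair $((Ay)_S,\phi(y))$ is uniform, which gives property 2. □

## B Lemmas for the Other Sample Sizes

Throughout this appendix, the parameters satisfy the conditions of Theorem 5. A *star* is a set of $N$ instances of which the target labels exactly one positive. As in section 2.1, with $L=s=1$, a star is realized by linear separators in three coordinates. Different stars use different coordinates. Unused mass is placed on an instance that is always negative.

**Lemma 6.** *Consider $r$ stars of size $N\ge32$, in which every instance has mass $4\epsilon/r$. Suppose that their positive instances are independent and uniform. A learner whose only information about them comes from at most $rN/32$ labels of star instances has error above $\epsilon$ with probability at least $2/3$.*

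*Proof.* After the run, query in each star one instance that the output labels positive, if there is one. The total number of queries is $k'\le rN/32+r\le rN/16$. In every star on which the output is entirely correct, the positive instance has now been found.

Suppose a star has received at most $N/2$ queries, all answered negatively. The next query to it finds the positive instance with conditional probability at most $2/N$. Also, at most $2k'/N$ stars receive more than $N/2$ queries. The expected number of positive instances found is therefore at most $4k'/N\le r/4$.

With probability at least $2/3$, fewer than $3r/4$ are found. The output then errs on more than $r/4$ stars, and its error exceeds $\epsilon$. □

**Lemma 7.** *$K(m)=\Omega(d/g)$ for every $m$.*

*Proof.* Take $r=\lfloor d/3\rfloor$ independent uniform stars of size $N=\lceil4/g\rceil$, with masses as in Lemma 6. Then $32\le N\le5/g$, and the total mass is $4\epsilon N<1$.

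In any version space, an undetermined instance is positive with probability in $[1/N,1/2]$. Its entropy is at least $(\log N)/N\ge g$, so the gain is at least $g$. By Lemma 6, a successful learner needs more than $rN/32=\Omega(d/g)$ labels. □

**Lemma 8.** *If $m\le d/(220000\,g\epsilon)$, then $K(m)=\Omega\big(d/(\epsilon\log(1/\epsilon))\big)$.*

*Proof.* Let $N=2^b$ be as in section 2.1. Since $\epsilon\le1/512$, we have $N\ge32$. Put $\ell=\lceil d/2\rceil$ and $r=\lfloor\ell/(20b)\rfloor\ge1$, so that $\ell+3r\le d$. Apply Lemma 2 with $rb$ in place of $b$.

The target is indexed by a uniform $y\in\mathbb F_2^\kappa$. There are $\ell$ key instances, labeled by $Ay$, each of mass $\omega=1100g\epsilon/\ell$. There are also $r$ stars of size $N$, with masses as in Lemma 6. Their positive instances are specified by the $r$ blocks of $b$ bits in $\phi(y)$. The total mass is $1100g\epsilon+4\epsilon N<1$.

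We check the gain. The posterior is uniform on every version space $V$, and $Q(V)=0$ if $|V|=1$. If $|V|\ge2$, two independent draws from $V$ differ with probability at least $1/2$. By Lemma 2, the query probabilities $q_1,\dots,q_\ell$ of the key instances then sum to at least $\ell/10$. Thus $Q_{\rm key}\ge110g\epsilon$. By (1) and the Cauchy–Schwarz inequality,
$$G(V)\ge2\omega\sum_tq_t^2\ge\frac{2\omega}\ell\Big(\sum_tq_t\Big)^2\ge\frac{Q_{\rm key}}5 .$$
The positive star instances of any concept weigh $4\epsilon$ in total, so the stars contribute at most $8\epsilon$ to $Q(V)$. Hence
$$G(V)-g\,Q(V)\ge\big(\tfrac15-\tfrac18\big)\,110g\epsilon-8g\epsilon>0 .$$

The assumption on $m$ gives $m\le1/(100\omega)$. With probability at least $1/2$, the sample therefore contains at most $\ell/50$ distinct key instances. Given their labels, the positive star instances are independent and uniform, by Lemma 2. By Lemma 6, a learner with at most $rN/32$ labels fails with probability at least $\frac12\cdot\frac23>\delta$. Finally, $rN=\Omega\big(d/(\epsilon\log(1/\epsilon))\big)$. □
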